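\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Correcting Classifier-Free Guidance:\\
Query Bounds and a Sharp Threshold for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance (CFG) at scale $w>1$ is motivated by the tilted density $q^wp^{1-w}$, where $q$ is the conditional and $p$ the unconditional density. CFG misses this target because its score lacks the gradient of a R\'enyi divergence. We study the worst-case cost of any correction, given exact scores, for Gaussian location mixtures with bounded means and arbitrarily many components.
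First, for a class of probability at least $\alpha$, the optimal number of score calls is $\alpha^{-(w-1)}$, up to factors polynomial in $w$, $\log(1/\alpha)$ and the size of the instance.
Second, suppose the class is a known mixture of $k$ Gaussians whose variance is $v\ge1$ times that of the other components. If $w\le v/(v-1)$, then $k^{\lceil w/2\rceil}$ calls suffice up to such factors, even for exponentially rare classes. For any fixed $w>v/(v-1)$, the number of calls is exponential in the dimension already when $k=1$, and the problem is NP-hard for explicit mixtures.
Third, for $v=1$ the exponent of $k$ must grow linearly in $w$. The query lower bounds are unconditional and allow adaptive calls with infinite precision at every noise level.
\end{abstract}

\section{Introduction}

Conditional diffusion models \cite{ho2020,song2021} are usually sampled with classifier-free guidance (CFG) \cite{ho2022}, which extrapolates from the unconditional denoiser through the conditional one by a factor $w>1$. The usual justification is that this raises the class posterior to the power $w$. The resulting \emph{tilted distribution} is a natural target, since it optimally trades alignment with the class against Kullback--Leibler divergence from the conditional law.

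CFG does not sample this distribution \cite{bradley,chidambaram}. Moufad et al.\ \cite{moufad} identified the missing part of the score as the gradient of a R\'enyi divergence. They proposed to avoid it by alternating noising and guided denoising at low noise, and analyzed this Gibbs-like sampler for a one-dimensional Gaussian. Other corrections use weighted particles \cite{skreta} or replica exchange \cite{crepe,encore}. All of them call the two pretrained denoisers repeatedly. This raises the question of how many calls any correction needs, and for which data polynomially many are enough.

\paragraph{Contributions.} We answer this question for exact scores and Gaussian location mixtures with bounded means. The model includes every bounded labelled data distribution observed at a positive noise level.

For a class of probability at least $\alpha$, we show that the worst-case cost is $\alpha^{1-w}$ up to polynomial factors (Theorem~\ref{thm:general}). Resampling unguided samples attains it. In the worst case, therefore, no use of guided trajectories, restarts or particles improves on discarding samples.

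Our main result identifies when the rarity of the class can be overcome. Let the class be a known mixture of $k$ Gaussians with variance $v\ge1$, and let the rest of the data be any bounded mixture of unit-variance Gaussians. There is a sharp computational threshold at
\[
w_c=\frac{v}{v-1}\qquad(w_c=\infty\text{ if }v=1).
\]
For fixed $w\le w_c$ we give a sampler whose cost is polynomial in $k$, the dimension, the radius and $\log(1/\alpha)$. It needs no separation between components. For fixed $w>w_c$ we prove an exponential query lower bound and NP-hardness, even when the class is one Gaussian (Theorem~\ref{thm:threshold}). The condition $w<w_c$ is exactly the constraint linking the two noise levels in the second score identity of \cite{moufad}.

Finally, for $v=1$, the cost is $\min\{k,\alpha^{1-w}\}$ when $w\le2$. When $w\ge16$ and $\min\{k,1/\alpha\}$ exceeds a fixed power of $w$, it is $\min\{k,1/\alpha\}^{\Theta(w)}$ (Theorem~\ref{thm:exponent}). Both statements hold up to polynomial factors.

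\section{Background}\label{sec:background}

\paragraph{Diffusion models.} For a density $p$ on $\mathbb R^d$, write $p_\sigma=p*\gauss(0,\sigma^2I)$. A diffusion model provides the scores $\nabla\log p_\sigma$, or equivalently the denoisers $x+\sigma^2\nabla\log p_\sigma(x)$. We denote the standard Gaussian density by $\phi$, the Euclidean norm by $|\cdot|$, and total variation distance by TV.

\paragraph{Guidance and the R\'enyi term.} Let $p$ be the unconditional density and $q$ the density of the requested class. The tilted distribution is
\[
\pi\propto q^wp^{1-w}.
\]
By \cite[Proposition 1]{moufad}, its scores are
\begin{equation}\label{eq:renyi}
\nabla\log\pi_\sigma=w\nabla\log q_\sigma+(1-w)\nabla\log p_\sigma+(w-1)\nabla\mathcal R_\sigma .
\end{equation}
Here $\mathcal R_\sigma(x)$ is the R\'enyi divergence of order $w$ between the posteriors of the clean sample under $q$ and under $p$, given the noisy observation $x$. CFG drops the last term. Proposition~4 of \cite{moufad} extends \eqref{eq:renyi} by evaluating the two scores at different levels $\sigma_-$ and $\sigma_+$. The pairs that occur there are exactly those with
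\begin{equation}\label{eq:lambda}
\lambda:=\frac{w}{\sigma_-^2}-\frac{w-1}{\sigma_+^2}>0,
\end{equation}
and then $\lambda=\sigma^{-2}$.

\paragraph{Data model.} An \emph{instance} with parameters $R\ge1$, $v\ge1$ and $\alpha\in(0,1/2]$ is a pair
\begin{equation}\label{eq:model}
q=Q*\gauss(0,vI),\qquad p=\alpha_0\,q+(1-\alpha_0)\,\bar q,\qquad \bar q=\bar Q*\gauss(0,I).
\end{equation}
Here $Q$ and $\bar Q$ are arbitrary probability measures on the ball $\{|x|\le R\}$, and the class probability is $\alpha_0\in[\alpha,1]$. For $v=1$ this is arbitrary bounded data at the smallest noise level of the model, rescaled to one. The class has \emph{$k$ components} if $Q$ is supported on at most $k$ points. We write $\poly$ for a universal polynomial in $d,R,v,w,\log(1/\alpha),1/\eps$ and, where relevant, $\log k$.

\paragraph{Cost of a sampler.} A \emph{call} chooses $x\in\mathbb R^d$ and $\sigma\ge0$, and returns $\nabla\log p_\sigma(x)$ and $\nabla\log q_\sigma(x)$ exactly. An \emph{$\eps$-sampler} for a family of instances is a randomized adaptive algorithm whose output is within $\eps$ of $\pi$ in TV on every member. It knows the parameters, and its cost is its maximal number of calls. Our query lower bounds grant more: unlimited computation, full knowledge of $q$, and the value $p_\sigma(x)$ with each call.

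The next example shows where the threshold comes from.

\begin{example}\label{ex:two}
Let $Q=\bar Q=\delta_0$ and $\gamma=w-1-w/v$, so that $\gamma>0$ if and only if $w>w_c$. Then
\[
\pi(x)\propto\Big[\alpha_0v^{-d/2}e^{|x|^2/(2v(w-1))}+(1-\alpha_0)e^{-\gamma|x|^2/(2(w-1))}\Big]^{1-w}.
\]
If $\gamma\le0$, the bracket is log-convex and $\pi$ is log-concave. If $\gamma>0$ and $\alpha_0$ is small enough, the origin is a strict local minimum of $\pi$. The repulsion from the other class then outweighs the attraction to the requested one.
\end{example}

\section{The cost of correcting guidance}

\paragraph{Arbitrary classes.} Since $q/p\le1/\alpha$, one can draw about $\alpha^{1-w}$ samples from $q$ and select one with probability proportional to $(q/p)^{w-1}$. Our first result shows that this is optimal.

\begin{theorem}\label{thm:general}
Let $w>1$ and $\alpha\in(0,1/2]$.
\begin{enumerate}
\item[(i)] For every $\eps\in(0,1)$ there is an $\eps$-sampler for all instances \eqref{eq:model} with cost $\alpha^{1-w}\poly$.
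\item[(ii)] Let $N=2^d$ satisfy $8\le N\le\alpha^{1-w}/10$. There is a family of instances with $v=1$, $R^2=2d\log(20wd/\alpha)$ and a fixed class of $N$ components, on which every $1/4$-sampler has cost at least $cN/(wd)^2-1$. Here $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:hole}. For the largest admissible $N$ and $\eps=1/4$, the two bounds differ by a polynomial in $w$ and $\log(1/\alpha)$. For example, a class of probability at least $1/2$ has worst-case cost $2^w$ up to polynomial factors.

In the hard instances, other classes overlap every component of the requested class except one. The tilted law concentrates on that component, so a sampler must find it. The difficulty in proving this is that every exact score depends on every mixture weight. We use instead that a call reveals only $d+1$ linear functions of the weights. A Gaussian perturbation of the remaining weights then hides the missing one from any small number of adaptive linear measurements.

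\paragraph{Classes with few components.} However complicated it is, a mixture of Gaussians with variance $\sigma_+^2$ satisfies $\nabla^2\log p\succeq-\sigma_+^{-2}I$. As $p$ enters $\pi$ with a negative power, this bound has the sign needed for log-concavity. We therefore split only the class into components.

Write $q=\sum_{i=1}^kq_i$, with the mixture weights absorbed in the $q_i$, and let $j=\lceil w/2\rceil\le w$. For $\tau\in\{1,\dots,k\}^j$ define
\begin{equation}\label{eq:envelope}
f_\tau=p^{1-w}\prod_{l=1}^jq_{\tau_l}^{w/j},\qquad
\omega=\frac{\big(\sum_iq_i\big)^w}{\big(\sum_iq_i^{w/j}\big)^j}.
\end{equation}
Then $q^wp^{1-w}=\omega\sum_\tau f_\tau$, and comparing the $\ell_1$ and $\ell_{w/j}$ norms gives $1\le\omega\le k^{w-j}$. The choice of $j$ balances the number of pieces against the range of $\omega$. This leads to Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Guidance by log-concave pieces}\label{alg}
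\begin{algorithmic}
\STATE \textbf{Require:} components $q_1,\dots,q_k$, score $\nabla\log p$, scale $w$, accuracy $\eps$
\STATE Estimate each $Z_\tau=\int f_\tau$ by $\hat Z_\tau$, up to a common factor
\FOR{$l=1$ \textbf{to} $\lceil4k^{w-j}/\eps\rceil$}
\STATE Draw $\tau$ with probability proportional to $\hat Z_\tau$, then draw $X_l\sim f_\tau/Z_\tau$
\ENDFOR
\STATE \textbf{Output:} one of the $X_l$, chosen with probability proportional to $\omega(X_l)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:pieces}
Let $q=\sum_{i\le k}q_i$, where each $q_i$ and its gradient can be evaluated. Assume that the $q_i$ and $p$ are positive and $C^2$, that their log-gradients at $0$ have norm at most $L$, and that
\[
-LI\preceq\nabla^2\log q_i\preceq-\sigma_-^{-2}I,\qquad
-\sigma_+^{-2}I\preceq\nabla^2\log p\preceq LI .
\]
If \eqref{eq:lambda} holds, Algorithm~\ref{alg} can be implemented with TV error at most $\eps$. The number of evaluations of $\nabla\log p$ is at most $k^{\lceil w/2\rceil}$ times a polynomial in $d,w,L,1/\lambda,\log k$ and $1/\eps$.
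\end{proposition}

The proof is in Appendix~\ref{app:upper}. The running time has at most one more factor of $k$. Neither the class probability nor the number of modes of $p$ appears in the bound. For the model \eqref{eq:model} we can take $\sigma_-^2=v$ and $\sigma_+^2=1$, and \eqref{eq:lambda} becomes $w<w_c$. No algorithm can go past this value.

\begin{theorem}\label{thm:threshold}
Let $v\ge1$ and $w>1$.
\begin{enumerate}
\item[(i)] If $w\le w_c$, there is an $\eps$-sampler of cost $k^{\lceil w/2\rceil}\poly$ for all instances \eqref{eq:model} whose class has $k$ components with known means and weights.
\item[(ii)] If $w>w_c$, there is $C=C(v,w)$ such that the following holds for all large $d$. On some family of instances with $q=\gauss(0,vI)$, $R^2\le Cd$ and $\log(1/\alpha)\le Cd$, every $1/4$-sampler has cost at least $e^{d/10}$.
\item[(iii)] Fix rational $v,w$ with $w>w_c$. Consider instances with $q=\gauss(0,vI)$ in which $p$ is given explicitly, and in which its number of components, $R$ and $\log(1/\alpha)$ are polynomial in $d$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples even the coordinate signs of $X\sim\pi$ within $1/4$ in TV.
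\end{enumerate}
\end{theorem}

Parts (ii) and (iii) are proved in Appendix~\ref{app:above}. Above $w_c$, the repulsion of Example~\ref{ex:two} pushes mass outward, while the other classes can be placed to act as the facets of a polytope. Sampling $\pi$ then finds a long direction of that polytope.

\paragraph{Dependence on the guidance scale.} For $v=1$, part (i) is polynomial at every fixed scale. When $w\le2$, Theorems~\ref{thm:general} and~\ref{thm:threshold} show that a known class of $k$ components has worst-case cost $\min\{k,\alpha^{1-w}\}$, up to polynomial factors. One might hope for a bound $C_w\,k^{O(1)}$ at larger scales. The next theorem rules this out.

\begin{theorem}\label{thm:exponent}
There are absolute constants $c,C>0$ with the following property. For all $w\ge16$ and $K\ge w^C$, there is a family of instances with $v=1$, $\alpha=1/K$, $d\le w\log K$, $R^2\le Cd$ and a fixed class of at most $K$ components, on which every $1/4$-sampler has cost at least $K^{cw}$.
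\end{theorem}

The proof is in Appendix~\ref{app:exponent}. At scale $w$, an excess variance of order $1/w$ already crosses the threshold. A random mixture of $e^{O(d/w)}$ unit-variance Gaussians imitates that excess variance, except on a region that we suppress with components from other classes.

These bounds also apply to the missing term itself.

\begin{corollary}\label{cor:renyi}
Consider a routine that, on one of the families in Theorems~\ref{thm:general}(ii), \ref{thm:threshold}(ii) or~\ref{thm:exponent}, returns $\nabla\mathcal R_\sigma(x)$ for every $x$ and $\sigma$ with a sufficiently small inverse-polynomial error. Its worst-case number of calls per evaluation obeys the corresponding lower bound, up to a factor $\poly$ and an additive constant.
\end{corollary}

\section{Related works}

\paragraph{The law of CFG.} The gap between CFG and the tilted law is established in \cite{bradley,chidambaram}, and \eqref{eq:renyi} is due to \cite{moufad}. Jiang and Ma \cite{jiang} express the output of deterministic CFG by a path integral, and Pfrommer et al.\ \cite{pfrommer} solve it for a family of mixtures. These works describe particular samplers, whereas our lower bounds cover all of them.

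\paragraph{Samplers for the tilted law.} Predictor--corrector, Gibbs-like, sequential Monte Carlo and replica exchange methods \cite{bradley,moufad,skreta,crepe,encore} aim at $\pi$ in a limit of many steps or particles. Backtracking is polynomial when the intermediate values are accurate enough \cite{rohatgi}. We are not aware of an earlier tight bound in the class probability, or of a polynomial guarantee for an exponentially rare multimodal class against an arbitrary unconditional mixture. Our upper bounds use importance resampling \cite{rubin}, path sampling \cite{gelman} and the high-accuracy samplers of \cite{ccdr}. Their log-concave sampler implements the proximal sampler \cite{lst}, a Gibbs scheme that alternates noising and denoising.

\paragraph{Hardness of steering.} Tilting a single diffusion model by an external reward is hard under complexity assumptions \cite{gupta,bruna}. Moitra, Risteski and Rohatgi \cite{moitra} separate easy and hard quadratic rewards. In guidance, the sampler is also given an exact diffusion model for the tilt at $w=1$, so those results do not directly apply. The polynomial query lower bounds of \cite{xun} concern unguided sampling with approximate scores. Closest to our threshold in spirit is the work of Ge, Lee and Risteski \cite{ge}, who contrast equal and unequal variances when sampling a mixture from its unsmoothed density.

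\paragraph{Lower-bound techniques.} Gaussian priors against adaptive linear measurements are classical \cite{heinrich}, and our averaging over hidden locations follows adaptive sensing \cite{arias}. Theorem~\ref{thm:threshold}(iii) builds on the hardness of maximizing a norm over a polytope \cite{bodlaender}. The random mixture in Theorem~\ref{thm:exponent} is a form of soft covering \cite{wyner}.

\section{Conclusion}

In the model \eqref{eq:model}, supplying the term that CFG omits costs as much, in the worst case, as resampling unguided outputs. For a known class with few components, this cost can be avoided exactly when $w\le v/(v-1)$. Some questions remain. For $w>2$ we do not determine the exact exponent of $k$. Our algorithms assume exact scores, and Algorithm~\ref{alg} needs the class components. The lower bounds are worst-case statements and do not predict the cost on a particular trained model.

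\appendix
\section{Proofs}

\subsection{Upper bounds}\label{app:upper}

We use two results of \cite{ccdr}, in weakened form.
\begin{itemize}
\item[\textbf{(S1)}] Given its exact scores at all noise levels, the density $q$ in \eqref{eq:model} can be sampled with TV error $\eta$ at a cost polynomial in $d,R,v$ and $\log(1/\eta)$.
\item[\textbf{(S2)}] If $\lambda I\preceq\nabla^2F\preceq LI$ with $\lambda>0$ and $|\nabla F(0)|\le L$, the density proportional to $e^{-F}$ can be sampled with TV error $\eta$ using only $\nabla F$, at a cost polynomial in $d,L,1/\lambda$ and $\log(1/\eta)$.
\end{itemize}
We analyze the algorithms as if these draws were exact. If there are $n$ draws, taking $\eta=\eps/(8n)$ adds at most $\eps/8$ to the error. It also suffices to bound the expected cost, since stopping at $8/\eps$ times the expectation adds at most $\eps/8$.

\begin{lemma}\label{lem:regular}
Every instance \eqref{eq:model} satisfies $-I\preceq\nabla^2\log p\preceq LI$ and $-I\preceq\nabla^2\log q\preceq LI$ with $L\le\poly$. Moreover $\E_\pi|X|^2\le M_2:=8v\,(w\log(1/\alpha)+R^2+d)$.
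\end{lemma}

\begin{proof}
The Hessian of $\log q$ is $-I/v$ plus $v^{-2}$ times a posterior covariance of a variable bounded by $R$. Hence it lies between $-I$ and $R^2I$, and the same holds for $\bar q$. With $\rho=\alpha_0q/p$ and $g=\nabla\log(q/\bar q)$,
\[
\nabla^2\log p=\rho\,\nabla^2\log q+(1-\rho)\nabla^2\log\bar q+\rho(1-\rho)\,gg^\top .
\]
It remains to bound $(1-\rho)|g|^2$. Put $\kappa=1-1/v$ and $M_0=\log(1/\alpha)+R^2/2+\frac d2\log v$. Comparing the Gaussian kernels gives
\[
|g|\le\kappa|x|+2R,\qquad 1-\rho\le\frac{\bar q}{\alpha q}\le e^{M_0+2R|x|-\kappa|x|^2/2}.
\]
If $\kappa|x|\le8R$, then $|g|\le10R$. Otherwise, with $t=\kappa|x|^2/4$, we get $(1-\rho)|g|^2\le8t\min\{1,e^{M_0-t}\}\le8(M_0+1)$.

By Jensen's inequality $\int q^wp^{1-w}\ge1$, so $\pi\le\alpha^{1-w}q$. Therefore
\[
\frac{\E_\pi|X|^2}{8v}\le\log\big(\alpha^{1-w}\,\E_qe^{|X|^2/(8v)}\big)\le(w-1)\log\frac1\alpha+\frac{R^2}{4}+\frac d2\log2.\qedhere
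\]
\end{proof}

\begin{lemma}\label{lem:sir}
Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $0<\omega\le M\,\E_\mu\omega$. If $X_l$ is selected with probability proportional to $\omega(X_l)$, the result is within $M/n$ in TV of the law proportional to $\omega\mu$.
\end{lemma}

\begin{proof}
Normalize so that $\E_\mu\omega=1$. The output has density $n\omega(x)\,\E[(\omega(x)+\sum_{l\ge2}\omega(X_l))^{-1}]$ with respect to $\mu$. By Jensen's inequality, this is at least $\frac{n}{M+n-1}\,\omega(x)$.
\end{proof}

We also use that multiplying a density by a function with values in $[e^{-\eps/8},e^{\eps/8}]$ and renormalizing moves it by at most $\eps/4$ in TV.

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Let $\omega=(q/p)^{w-1}$. Then $\omega\le\alpha^{1-w}$ and $\E_q\omega\ge1$. We have
\[
\log\frac{\omega(x)}{\omega(0)}=(w-1)\int_0^1\ip{\nabla\log q(tx)-\nabla\log p(tx)}{x}\,dt .
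\]
By Lemma~\ref{lem:regular}, a Riemann sum with $\lceil8wL|x|^2/\eps\rceil$ nodes computes this within $\eps/8$. Under $q$, the expected number of nodes is at most $\poly$. Apply Lemma~\ref{lem:sir} to the computed weights, with $\mu=q$ drawn by (S1), $M=2\alpha^{1-w}$ and $n=\lceil4M/\eps\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pieces}]
Fix $\tau$ and let $F=-\log(f_\tau/f_\tau(0))$. The assumptions give $\lambda I\preceq\nabla^2F\preceq2wLI$ and $|\nabla F(0)|\le2wL$. Thus (S2) applies to $F_s=sF+(1-s)\lambda|x|^2/2$ for every $s\in[0,1]$. Differentiating $\log\int e^{-F_s}$ in $s$ yields
\[
\log\int e^{-F}=\frac d2\log\frac{2\pi}{\lambda}+\E\Big[\frac\lambda2|X|^2-\ip{\nabla F(UX)}{X}\Big].
\]
Here $S$ and $U$ are independent and uniform on $[0,1]$, and given them $X$ has density proportional to $e^{-F_S}$. Strong log-concavity gives $\E|X|^4=O\big((d/\lambda+w^2L^2/\lambda^2)^2\big)$, so the integrand has polynomially bounded variance. A median of means therefore estimates its expectation within $\eps/8$, with failure probability at most $\eps/(8k^j)$, at a cost polynomial in the stated quantities.

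The value $f_\tau(0)$ is known up to the factor $p(0)^{1-w}$, which is common to all $\tau$. Except with probability $\eps/8$, all the $\hat Z_\tau$ are thus correct within $e^{\pm\eps/8}$ and a common factor. On this event, the proposal density $\mu$ is proportional to $\sum_\tau f_\tau$ within $e^{\pm\eps/8}$. By \eqref{eq:envelope}, the law proportional to $\omega\mu$ is within $\eps/4$ of $\pi$. Lemma~\ref{lem:sir} with $M=k^{w-j}$ adds $\eps/4$. There are $k^j$ estimates and $O(k^{w-j}/\eps)$ proposals, and $w-j\le j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Let $\eta=\eps/M_2$ and multiply each class component by $e^{-\eta|x|^2/(2w)}$, leaving $p$ unchanged. This reweights $\pi$ by $e^{-\eta|x|^2/2}\le1$, which moves it by at most $1-\E_\pi e^{-\eta|X|^2/2}\le\eps/2$ in TV. By Lemma~\ref{lem:regular}, Proposition~\ref{prop:pieces} applies with $\sigma_+=1$, $\sigma_-^{-2}=1/v+\eta/w$ and $L\le\poly$. Since $w\le w_c$, we have $\lambda\ge\eta$. Run it with accuracy $\eps/2$.
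\end{proof}

\subsection{Finding a missing component}\label{app:hole}

All our query lower bounds follow from the next lemma. Fix $q$, a number $\theta\in(0,1/2]$, and nonnegative integrable functions $\rho_0,\dots,\rho_N$, where $\rho_0$ dominates a positive multiple of $q$. For $a\in[0,1+\theta]^N$, let $p_a$ be the normalization of
\[
\tilde p_a=\rho_0+\sum_{i=1}^Na_i\rho_i ,
\]
and let $\pi_a$ be the associated tilted law. We say that $a$ has a \emph{hole at $i$} if $a_i=0$ and $|a_l-1|\le\theta$ for all $l\ne i$.

\begin{lemma}\label{lem:hole}
Let $N\ge8$ and let $A_1,\dots,A_N$ be disjoint sets. Assume that $\pi_a(A_i)>3/4$ whenever $a$ has a hole at $i$. Then the cost $n$ of any $1/4$-sampler for this family satisfies
\[
(d+1)n+1>\frac{\theta^2N}{1600\log N}.
\]
\end{lemma}

\begin{proof}
\emph{Reduction to linear measurements.} The mass of $\tilde p_a$ is affine in $a$. So are the value and the gradient of any Gaussian smoothing of $\tilde p_a$ at any point. The sampler can therefore be simulated with $m=(d+1)n+1$ adaptive linear measurements of $a$. Extend the simulation arbitrarily to all $a\in\mathbb R^N$, with the same budget. Let $\hat\imath$ be the index of the set $A_i$ containing the output, if there is one.

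By dominated convergence, $a\mapsto\pi_a(A_i)$ is continuous on the compact box. Hence there is $\delta\in(0,1)$ such that the hypothesis remains true with $a_i=0$ replaced by $0\le a_i\le\delta$. For such $a$, we have $\hat\imath=i$ with probability at least $1/2$.

Put $T=2\sqrt{\log N}/\theta$ and suppose, for a contradiction, that $m\le N/(400T^2)$. Under $\PP$, let $a=\mathbf1+\xi/T$ with $\xi\sim\gauss(0,I_N)$. Let $E_i=\{0\le a_i\le\delta\}$ and $\PP_i=\PP(\cdot\mid E_i)$. Under $\PP_i$, all other coordinates are within $\theta$ of $1$ with probability at least $1-2/N$. Hence
\begin{equation}\label{eq:success}
\PP_i(\hat\imath=i)\ge3/8 .
\end{equation}

\emph{The posterior.} By Gram--Schmidt, we may assume that the algorithm observes $y_t=\ip{e_t}{\xi}$ for adaptively chosen orthonormal vectors $e_1,\dots,e_m$. Let $\mathcal F$ be generated by the observations and the random seed. By induction on $t$, the $y_t$ are independent standard normals under $\PP$. Given $\mathcal F$, the vector $\xi$ is Gaussian with mean $\bar\xi=\sum_ty_te_t$ and covariance $I-\sum_te_te_t^\top$. With $h_i=\sum_te_{t,i}^2$, the coordinate $\xi_i$ thus has conditional law $\gauss(\bar\xi_i,1-h_i)$, and
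\[
\sum_ih_i=m,\qquad\E\sum_i\bar\xi_i^2=m .
\]

\emph{The likelihood ratio.} On $\mathcal F$, the density of $\PP_i$ with respect to $\PP$ is $\ell_i=\PP(E_i\mid\mathcal F)/\PP(E_i)$. On $E_i$ we have $|\xi_i|\le T$. If $h_i\le1/2$ and $|s|\le T$, the log-ratio at $s$ of the posterior and prior densities of $\xi_i$ is at least
\[
\frac{s^2}{2}-\frac{(s-\bar\xi_i)^2}{2(1-h_i)}
=\frac{-h_is^2+2s\bar\xi_i-\bar\xi_i^2}{2(1-h_i)}
\ge-\big(T^2h_i+2T|\bar\xi_i|+\bar\xi_i^2\big).
\]
Therefore $(1-\ell_i)_+\le T^2h_i+2T|\bar\xi_i|+\bar\xi_i^2$. This also holds when $h_i>1/2$, because $T^2\ge2$. The TV distance between $\PP_i$ and $\PP$ on $\mathcal F$ equals $\E(1-\ell_i)_+$. Averaging over $i$ and using Cauchy--Schwarz gives
\[
\frac1N\sum_i\PP_i(\hat\imath=i)\le\frac1N+\frac{T^2m}{N}+2T\sqrt{\frac mN}+\frac mN<\frac14,
\]
which contradicts \eqref{eq:success}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
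Let $b^2=2\log(20wd/\alpha)$. Let $\phi_1,\dots,\phi_N$ be the unit-variance Gaussians centered at the points of $\{\pm b\}^d$, and let $A_i$ be the open orthant containing the $i$th center. By symmetry,
\[
\zeta:=\int_{A_i^c}\phi_i=\sum_{l\ne i}\int_{A_i}\phi_l\le de^{-b^2/2}=\frac{\alpha}{20w}.
\]
Set $\theta=1/(4w)$ and
\[
q=\frac1N\sum_l\phi_l,\qquad\tilde p_a=\frac1N\sum_lc_l\phi_l,\qquad c_l=\alpha+\frac{1-\alpha}{1+\theta}\,a_l\in[\alpha,1].
\]
The class probability is at least $\alpha$. Suppose $a$ has a hole at $i$. Then $c_i=\alpha$. For $l\ne i$ we have $c_l\ge1-1/(2w)$, so $c_l^{1-w}\le2$.

Write $f=q^w\tilde p_a^{1-w}$ and $G=\alpha^{1-w}/N\ge10$. H\"older's inequality for sums gives $f\le\frac1N\sum_lc_l^{1-w}\phi_l$. Hence $\int_{A_i^c}f\le2+G\zeta\le G/4$. H\"older's inequality for integrals gives
\[
\int_{A_i}f\ge\Big(\int_{A_i}q\Big)^w\Big(\int_{A_i}\tilde p_a\Big)^{1-w}\ge\frac{(\alpha+\zeta)^{1-w}}{N}\ge e^{-1/20}G .
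\]
Thus $\pi_a(A_i)>3/4$, and Lemma~\ref{lem:hole} concludes.
\end{proof}

\subsection{Above the threshold}\label{app:above}

Fix $v$ and $w$ with $\gamma=w-1-w/v>0$. Let $U\subset\mathbb R^d$ be a finite nonempty set of vectors of norm at most $\Lambda$, where $\Lambda\ge1$, with weights $a_u\in[0,3/2]$. For $b\ge1$ put $\beta=b^2/(2(w-1))$, and define
\begin{equation}\label{eq:gadget}
q=\gauss(0,vI),\qquad
\tilde p(x)=e^{-\beta/v-|x|^2/(2v)}+\sum_{u\in U}a_u\,e^{(\beta\gamma/b)\ip ux-|x|^2/2}.
\end{equation}
The terms of the sum are multiples of unit-variance Gaussians whose means have norm at most $b\Lambda/2$. After division by $(2\pi)^{d/2}$, the first term has mass at least $e^{-\beta}$ and the sum has mass at most $\frac32|U|e^{b^2\Lambda^2/8}$. So \eqref{eq:gadget} defines an instance with
\begin{equation}\label{eq:params}
R\le b\Lambda,\qquad\log(1/\alpha)=O_{v,w}\big(b^2\Lambda^2+\log|U|\big).
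\end{equation}
Call $x$ \emph{blocked} if $\ip ux\ge|x|$ for some $u$ with $a_u\ge1/2$.

\begin{lemma}\label{lem:direction}
Suppose there are a unit vector $z_*$ and $\Delta\in(0,1]$ such that $\ip u{z_*}\le1-\Delta$ whenever $a_u>0$. There is $C=C(v,w)$ such that, if $b^2\ge C\Delta^{-1}\big(d\log(32\Lambda/\Delta)+\log|U|\big)$, the blocked points have $\pi$-probability at most $1/8$.
\end{lemma}

\begin{proof}
Being blocked is invariant under scaling. Substituting $x=bz$ in $q^w\tilde p^{1-w}$ shows that the density of $z$ is proportional to
\[
f(z)=\Big[e^{\beta(|z|^2-1)/v}+\sum_ua_ue^{\beta\gamma(\ip uz-|z|^2)}\Big]^{1-w}.
\]
Let $V_d$ be the volume of the unit ball. If $z$ is blocked and $|z|\le1$, the bracket is at least $1/2$. If $|z|>1$ and $b^2\ge2vd$, the first term gives $f(z)\le e^{-d(|z|^2-1)}\le|z|^{-2d}$, whose integral over $\{|z|>1\}$ is $V_d$. So the integral of $f$ over blocked points is at most $2^wV_d$.

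Now let $t=1-\Delta/2$ and $\varrho=\Delta/(32\Lambda)$, and suppose $|z-tz_*|\le\varrho$. Then $1-|z|^2\ge\Delta/8$. For every $u$ with $a_u>0$,
\[
|z|^2-\ip uz\ge t^2-t(1-\Delta)-(2+\Lambda)\varrho\ge\Delta/4-3\Delta/32\ge\Delta/8 .
\]
With $c_0=\min\{1/v,\gamma\}/16$, it follows that $\int f\ge\varrho^dV_d\,(3|U|)^{1-w}e^{c_0\Delta b^2}$. For $C$ large enough this is at least $8\cdot2^wV_d$.
\end{proof}

\paragraph{A sphere with removable caps.} By Hoeffding's inequality, a point of $\{\pm d^{-1/2}\}^d$ has inner product at least $1/2$ with at most a fraction $e^{-d/8}$ of that set. A greedy choice therefore gives unit vectors $z_1,\dots,z_N$, with $e^{d/8}\le N\le2^d$, at pairwise distances greater than $1$. The cones
\[
A_i=\big\{x\ne0:\ \big|x/|x|-z_i\big|\le1/2\big\}
\]
are disjoint. Take a $1/10$-net of the unit sphere with at most $21^d$ points, and let $U$ be this net multiplied by $\Lambda=200/199$. Given $a\in[0,3/2]^N$, set $a_u=a_i$ if $|u/\Lambda-z_i|\le2/5$, and $a_u=1$ if there is no such $i$. If $a$ has a hole at $i$, with $\theta=1/2$, then
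\begin{equation}\label{eq:caps}
\text{every }x\notin A_i\text{ is blocked},\qquad\text{and}\qquad\ip u{z_i}\le0.95\ \text{ whenever }a_u>0 .
\end{equation}
Indeed, for nonzero $x\notin A_i$, the net point nearest to $x/|x|$ is farther than $2/5$ from $z_i$. Its inner product with $x/|x|$ is at least $199/200$. For the second claim, $a_u>0$ implies $\ip u{z_i}\le\Lambda(1-2/25)$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Use these $U$ and $a_u$ in \eqref{eq:gadget}, with $b^2$ a sufficiently large multiple of $d$. By \eqref{eq:caps} and Lemma~\ref{lem:direction} with $\Delta=1/20$, a hole at $i$ gives $\pi_a(A_i)\ge7/8$. Lemma~\ref{lem:hole} gives a cost of at least $e^{d/10}$ for large $d$. The bounds on $R$ and $\alpha$ follow from \eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(iii)]
An explicit mixture is specified, up to normalization, as a sum of exponentials of rational quadratic polynomials. Take a 3-SAT formula on $d$ variables, with three distinct variables per clause. For each clause $\mathsf c$, let $u_{\mathsf c}\in\{0,\pm1\}^d$ be the partial assignment that falsifies it. Choose a rational $t>0$ of polynomial size with $d-1/2\le t^2\le d-1/4$. Let $U$ consist of $t$ times the signed coordinate vectors and the vectors $tu_{\mathsf c}$, all with weight $1$. Take $\Lambda=\sqrt{3d}$, $\Delta=1/(8d)$, and an integer $b$, polynomial in $d$, as required by Lemma~\ref{lem:direction}. Then \eqref{eq:gadget} is computable in polynomial time, and its parameters are polynomial by \eqref{eq:params}.

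Suppose $s\in\{\pm1\}^d$ satisfies the formula. Then $\ip{u_{\mathsf c}}s\le1$ for every clause, so $z_*=s/\sqrt d$ obeys $\ip u{z_*}\le t/\sqrt d\le1-\Delta$ for all $u\in U$. By Lemma~\ref{lem:direction}, $X\sim\pi$ is unblocked with probability at least $7/8$.

If $x$ is unblocked, then $y=tx/|x|$ satisfies $|y_l|<1$ for all $l$ and $\ip{u_{\mathsf c}}y<1$ for all $\mathsf c$. Since $|y|^2\ge d-1/2$, every $y_l^2$ is at least $1/2$. A clause falsified by the signs of $y$ would give $\ip{u_{\mathsf c}}y\ge3/\sqrt2>1$. Hence the signs of $x$ satisfy the formula. A sampler with error $1/4$ thus finds a satisfying assignment with probability at least $5/8$ whenever one exists, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{The exponent for equal variances}\label{app:exponent}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Let $B$ be a large absolute constant, and set
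\[
d=\Big\lfloor\frac{w\log K}{44B}\Big\rfloor,\qquad r^2=Bd,\qquad s=\frac{r^2}{w},\qquad k=\lceil e^{43s}\rceil .
\]
If $C$ is large in terms of $B$, then $d$ is large, $d\ge w\log w$, and $4we^{42s}\le k\le K$.

\emph{The family.} Draw $\mu_1,\dots,\mu_k$ independently from $\gauss(0,\frac2wI)$. With $U$, $a_u$, $z_i$ and $A_i$ as in \eqref{eq:caps}, define
\[
H(x)=\frac1k\sum_le^{\ip{\mu_l}x},\qquad
\Gamma(x)=e^{-20s}H(2x),\qquad
W_a(x)=2\sum_{u\in U}a_ue^{r\ip ux-r^2}.
\]
Note that $\E H(x)=e^{|x|^2/w}$. Let
\[
q\propto\phi H,\qquad
\tilde p_a=\phi\,\big(e^{-3s}H+1+\Gamma+W_a\big).
\]
Both are mixtures of unit-variance Gaussians, and $q$ has $k$ components. The tilted law $\pi_a$ is proportional to
\[
f_a=\phi\,H^w\big(e^{-3s}H+1+\Gamma+W_a\big)^{1-w}.
\]
We will fix the $\mu_l$ in the intersection of four events, each of probability at least $4/5$.

\emph{Mass outside the hole.} Let $H_1=\frac1k\sum_l\min\{e^{\ip{\mu_l}x},e^{21s}\}$. The inequality $y\le\min\{y,M\}+y^2/M$ gives $H\le H_1+e^{-s}\Gamma$. Where $H>2H_1$, this forces $H\le\Gamma$, and so $f_a\le\phi H$. If $a$ has a hole at $i$ and $x\notin A_i$, then $W_a(x)\ge e^{r(|x|-r)}$ by \eqref{eq:caps}. Therefore
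\[
\int_{A_i^c}f_a\le S:=\int\phi H+\int\phi\,(2H_1)^we^{-(w-1)r(|x|-r)_+},
\]
and $S$ depends on neither $i$ nor $a$.

Symmetrization and Khintchine's inequality give
\[
\big(\E H_1(x)^w\big)^{1/w}\le e^{|x|^2/w}+2e^{21s}\sqrt{w/k}\le2e^{|x|^2/w}.
\]
Also $H_1^w\le e^{21r^2}$. Hence $\E(2H_1(x))^w\le4^w\exp(\min\{|x|^2,25r^2\})$. Checking the ranges $|x|\le r$, $r\le|x|\le5r$ and $|x|\ge5r$ separately shows that
\[
\min\{|x|^2,25r^2\}-|x|^2/2\le r^2/2+3r(|x|-r)_+ .
\]
Let $V=(2\pi)^{-d/2}V_dr^d$, so that $V\ge\int_{|x|\le r}\phi\ge1/2$. We have $w-1\ge4$, and $e^{-r(|x|-r)}\le(|x|/r)^{-2d}$ for $|x|\ge r$. So the second integral in $S$ has expectation at most $2\cdot4^wVe^{r^2/2}$. The first has expectation $(1-2/w)^{-d/2}\le e^{2d/w}\le Ve^{r^2/2}$. By Markov's inequality, the first event,
\begin{equation}\label{eq:outside}
S\le15\cdot4^w\,Ve^{r^2/2},
\end{equation}
has probability at least $4/5$.

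\emph{Mass in the hole.} Call $x$ \emph{good} if $\frac12\le H(x)e^{-|x|^2/w}\le\frac32$ and $\Gamma(x)\le1$. For $|x|\le2r$, the relative variance of $H(x)$ is at most $e^{8s}/k$, and $\E\Gamma(x)\le e^{-4s}$. Such an $x$ fails to be good with probability at most $4e^{8s}/k+e^{-4s}\le1/20$.

Let $D_i$ be the ball with center $1.03\,rz_i$ and radius $r/100$. Call $i$ good if at least half the volume of $D_i$ is good. By Fubini's theorem and Markov's inequality, each $i$ fails to be good with probability at most $1/10$. The second event, that at least $N/2$ indices are good, thus has probability at least $4/5$.

Suppose $a$ has a hole at a good index $i$, and let $x\in D_i$ be good. Then $1.02\,r\le|x|\le1.04\,r$, so $e^{-3s}H(x)\le1$. By \eqref{eq:caps}, $\ip ux\le0.99\,r$ whenever $a_u>0$, so $W_a(x)\le3\cdot21^de^{-r^2/100}\le1$. Hence $f_a(x)\ge(2\pi)^{-d/2}8^{-w}e^{0.52r^2}$, and
\[
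\int f_a\ge\tfrac12\,100^{-d}\,8^{-w}\,Ve^{0.52r^2}.
\]
Together with \eqref{eq:outside} and $w\le d$, this gives, for large $B$,
\begin{equation}\label{eq:conc}
\pi_a(A_i^c)\le30\cdot32^w\,100^d\,e^{-Bd/50}<1/4 .
\end{equation}

\emph{The parameters.} Since $w\ge16$, we have $\E\int\phi\Gamma=e^{-20s}(1-8/w)^{-d/2}\le e^{-20s+8d/w}\le1/5$. The third event is $\int\phi\Gamma\le1$. We always have $\int\phi H\ge1$ and $\int\phi W_a\le3\cdot21^de^{(\Lambda^2/2-1)r^2}\le1$. The class probability is then at least $e^{-3s}/4\ge1/K$.

The fourth event is $\max_l|\mu_l|^2\le\frac2w(2d+4\log(5k))$. It has probability at least $4/5$ by a Chernoff bound. On it, all the means $0$, $\mu_l$, $2\mu_l$ and $ru$ have squared norm $O(d)$.

Fix $\mu_1,\dots,\mu_k$ in all four events, and set $a_i=1$ at every index that is not good. By \eqref{eq:conc}, Lemma~\ref{lem:hole} applies to the good indices, of which there are at least $e^{d/8}/2$. The cost is therefore at least $e^{d/10}\ge K^{cw}$.
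\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
By \eqref{eq:renyi}, one use of the routine and one further call give $\nabla\log\pi_\sigma(x)$ with inverse-polynomial error. By Lemma~\ref{lem:regular}, $\nabla\log\pi$ is $2wL$-Lipschitz and $\E_\pi|X|^2\le M_2$. Chen, Lee and Lu \cite{cll} show that a density with Lipschitz score and finite second moment can be sampled within $1/4$ in TV from its noisy scores. The number of evaluations and the inverse of the required accuracy are polynomial in the dimension and these two bounds. The routine thus yields a $1/4$-sampler, to which the lower bounds apply.
\end{proof}

\end{document}
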